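# The Exact Conservatism of the Coupling Test for (Ψ, Π, Υ, Ω)-Dissipativity on Weighted Small-Gain Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Chen and Lanzon gave a coupling test for the feedback stability of two nonlinear systems, each dissipative with respect to a supply rate built from a quadruplet $(\Psi,\Pi,\Upsilon,\Omega)$ of causal time-invariant operators. We determine how much of the weighted small-gain theorem this test can recover. For rational, stable and stably invertible weights $W_1,W_2$ and weighted gains $\gamma_1,\gamma_2$, stability holds when $\gamma_1\gamma_2<1$. The threshold of the test is exactly $\gamma_1\gamma_2\kappa(W_1)\kappa(W_2)=1$, where $\kappa(W)$ is the reciprocal sine of the Helson–Szegő angle between past and future. This factor exceeds one for every nonconstant weight and is unbounded over first-order weights. Below the threshold, rational quadruplets suffice. Above it, there is a single loop for which no quadruplets certify global stability, even if their four blocks are nonlinear, unstable or improper. We also show that, with linear time-invariant quadruplets, the test falls short of the Zames–Falb criterion by an unbounded factor on a family of second-order Lur'e systems with two nonlinearities.

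## 1 Introduction

Dissipativity [Willems, 1972] deduces the stability of an interconnection from energy balances for its components. For static $(Q,S,R)$ supply rates, this amounts to checking the sign of a weighted sum of two matrices [Moylan and Hill, 1978]. Static rates disregard how gain and phase vary with frequency. The input-output theory accounts for such variation through frequency weights [Desoer and Vidyasagar, 1975], noncausal multipliers [Zames and Falb, 1968] and integral quadratic constraints (IQCs) [Megretski and Rantzer, 1997]. Converse results for IQCs are given in [Khong and Kao, 2021].

Dynamic supply rates carry these tools into the state space. A general framework was proposed in [Khong, Chen and Lanzon, 2022], cited below as [KCL]. One of its principal consequences is a coupling test in which the matrices $(Q,S,R)$ become operators $(\Psi,\Pi,\Upsilon,\Omega)$. The operators may be nonlinear, unstable or improper, and each storage function may use its own auxiliary system. Given this freedom, one might expect the test to contain the classical multiplier criteria.

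Finite horizons are known to cause difficulties. Whether an IQC holds on every finite horizon depends on how its multiplier is factorised [Seiler, 2015; Carrasco and Seiler, 2019], and a terminal cost recovers the IQC theorem [Scherer and Veenman, 2018]. More recently, [Repášová and van Waarde, 2026] observed that a weighted sum of the usual negative imaginary supply rates fails to be sign definite, and added a coupling term to remedy this. These obstructions concern a given factorisation or a given pair of rates. They leave open whether better quadruplets would succeed, and we know of no earlier bound that holds over all quadruplets.

In this paper, we compute the exact threshold of the test for weighted small-gain loops with rational, stable and stably invertible weights. The loss is governed by the angle between past and future of [Helson and Szegő, 1960]. Above the threshold, no common quadruplets certify the class, even locally, and one loop in the class admits no global certificate. The bound covers arbitrary causal time-invariant blocks and arbitrary auxiliary systems. It relies on the four-block form of the supply rate; the general stability theorem of [KCL] suffers no loss on the same loops.

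Two further results show that an unbounded loss also occurs for very simple components. One concerns static nonlinearities and linear time-invariant (LTI) quadruplets. The other concerns two LTI systems with uncertain real gains, and global certificates with common, possibly nonlinear, quadruplets.

Section 2 recalls the test. Section 3 establishes the threshold, and Section 4 evaluates it. Section 5 compares the test with the Zames–Falb criterion. Section 6 gives the linear example, and Section 7 concludes.

*Notation:* Signals are defined on $[0,\infty)$ and extended by zero to negative times. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $\mathbf L_2$. A subscript $T$ restricts these to $[0,T]$. Truncation to $[0,T]$ is $P_T$, delay by $L$ is $U_L$, and $\hat f$ is the Fourier transform of $f$. A signal is *smooth* if it is infinitely differentiable and vanishes near $t=0$. An operator is *time-invariant* if it commutes with delays. Transfer functions act from zero initial state.

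## 2 Dissipativity and the Coupling Test

Consider two systems
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),\qquad i\in\{1,2\},$$
where $f_i$ is locally Lipschitz, $h_i$ is continuous, and both vanish at the origin. They are connected by $u_1=y_2=:u$ and $u_2=y_1=:y$. A supply rate $\xi_i$ depends causally on $(u_i,y_i)$, and we write $J_i^T(u_i,y_i)=\int_0^T\xi_i\,dt$.

**Definition 1 (Dynamic dissipativity [KCL]).** $\Sigma_i$ is *dissipative* if there are an auxiliary system $\dot z_i=g_i(z_i,x_i,u_i)$, $z_i(0)=0$, and a storage function $S_i$ such that
$$S_i(x_i(T),z_i(T))\le S_i(x_i(0),0)+J_i^T(u_i,y_i)\tag{1}$$
along all trajectories and for all $T>0$. Here $g_i$ is locally Lipschitz and $z_i$ exists for all time. Dissipativity is *input strict* (resp. *very strict*) if $\epsilon\|u_i\|_T^2$ (resp. $\epsilon\|u_i\|_T^2+\epsilon\|y_i\|_T^2$) can be added to the left side for some $\epsilon>0$.

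Let $x=(x_1,x_2)$ and $z=(z_1,z_2)$. The following combines the two alternative assumptions of [KCL, Sec. 3.3].

**Assumption 1.** $S_1$ and $S_2$ are $C^1$, and there are class $\mathcal K$ functions $\alpha,\beta$ such that either

(a) $\alpha(|x|)\le S_1+S_2\le\beta(|x|)$ for all small $x$ and all $z$; or

(b) $\alpha(|(x,z)|)\le S_1+S_2\le\beta(|(x,z)|)$ for all small $(x,z)$, and $g_i(0,0,0)=0$.

The assumption holds *globally* if the bounds hold everywhere with $\alpha,\beta$ of class $\mathcal K_\infty$.

Taking $z_i(0)=0$ is a choice of coordinates under (a), and it is the initialisation used in the stability proof of [KCL] under (b).

We call the following result of [KCL, Sec. 3.4] the *general theorem*. Let both systems be zero-state detectable, meaning that zero input and output force $x_i\to0$. Let them be dissipative with $J_2^T(y,u)=-J_1^T(u,y)$, either both input strictly or one very strictly. If Assumption 1 holds (globally), then $x=0$ is (globally) asymptotically stable.

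**Definition 2 (Quadruplet).** A *quadruplet* consists of causal time-invariant operators $\Psi_i,\Pi_i,\Upsilon_i,\Omega_i$, defined at least on smooth signals and having locally integrable outputs. Its supply is
$$J_i^T(u_i,y_i)=\langle u_i,\Psi_i(u_i)+\Pi_i(y_i)\rangle_T+\langle y_i,\Upsilon_i(u_i)+\Omega_i(y_i)\rangle_T.\tag{2}$$

No linearity, continuity or boundedness is assumed. Each block acts on one of the two signals, as the block matrix in [KCL, Sec. 4.1] indicates. Nonlinear operators of the pair $(u_i,y_i)$ that lack this form are outside the scope of our bounds.

**Definition 3 (Coupling test).** Two sets of systems $\mathcal C_1,\mathcal C_2$ *pass the test (globally)* if there are two quadruplets and $\tau,\delta>0$ such that
$$J_1^T(u,y)+\tau J_2^T(y,u)\le-\delta\big(\|u\|_T^2+\|y\|_T^2\big)\quad\text{for all }u,y,T,\tag{3}$$
and every pair in $\mathcal C_1\times\mathcal C_2$ is zero-state detectable and dissipative, with Assumption 1 holding (globally). The auxiliary systems and storage functions may depend on the pair.

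For a single pair, these are the hypotheses of the coupling theorem in [KCL, Sec. 4.1], which concludes (global) asymptotic stability. The next two lemmas allow us to pass between (1) and inequalities on signals.

**Lemma 1.** *Suppose (1) and Assumption 1 hold.*

(i) *Fix $T$. Consider trajectories of $\Sigma_i$ from rest, indexed by $\lambda>0$, whose inputs and states tend to zero uniformly on $[0,T]$ as $\lambda\to0$. Then $J_i^T\ge0$ for all small $\lambda$.*

(ii) *If Assumption 1 holds globally, then $J_i^T\ge S_i(0,0)-S_i(x_i(0),0)$ along every trajectory.*

**Proof.** The bounds give $S_1(0,0)+S_2(0,0)=0$. Setting the variables of the other system to zero then gives $S_i(x_i,z_i)\ge S_i(0,0)$ wherever the bounds apply. Together with (1), this proves (ii). In (i), the terminal point lies in that region for small $\lambda$, since under (b) Grönwall's inequality gives $z_i(T)\to0$. ∎

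**Lemma 2.** *Let $\dot x=Ax+Bw$ with $A$ Hurwitz. Let $F_T(x,w)$ be quadratic forms on $\mathbf L_2[0,T]$, bounded uniformly in $T$. Suppose $F_T\ge\epsilon\|w\|_T^2$ along solutions from rest, where $\epsilon>0$. Define $\dot z=Ax+Bw+x-z$ with $z(0)=0$. Then there is a positive definite quadratic form $S$ such that all solutions satisfy*
$$S(x(T),z(T))-S(x(0),0)+\tfrac\epsilon4\|w\|_T^2\le F_T(x,w).$$

**Proof.** Put $m_T=(1-e^{-2T})|x(0)|^2$. On $[0,T]$, the free response has squared norm at most a constant times $m_T$. The forced response has norm at most a constant times $\|w\|_T$. Young's inequality therefore gives constants $C_1,C_2>0$, independent of $T$, with
$$F_T\ge\tfrac\epsilon2\|w\|_T^2-C_1m_T,$$
$$|x(T)|^2-|x(0)|^2=2\langle x,Ax+Bw\rangle_T\le C_2\big(\|w\|_T^2+m_T\big).$$
Since $x-z=e^{-t}x(0)$, the quantity $|x-z|^2$ decreases by $m_T$ over $[0,T]$. Take $S=\frac{\epsilon}{4C_2}|x|^2+(C_1+\frac\epsilon4)|x-z|^2$. ∎

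## 3 Main Results on the Coupling Test

### 3.1 Definitions

**Definition 4.** A *weight* is a square real-rational matrix $W$ such that $W$ and $W^{-1}$ are proper and stable. Its *truncation constant* is
$$\kappa(W)=\sup\left\{\frac{\|WP_Tf\|}{\|Wf\|_T}:\ T>0,\ 0\ne f\in\mathbf L_2[0,T]\right\}.$$

The numerator includes the energy that $W$ releases after its input is switched off.

This constant has a classical meaning. Given $f$ on $[0,T]$, the extension $W^{-1}P_TWf$ minimises $\|W\cdot\|$, and the minimum is $\|Wf\|_T$. Hence, by translation and density, $\kappa(W)$ is the norm of truncation to the past on $\mathbf L_2(\mathbb R)$ equipped with the norm $\|W\cdot\|$. Minimising $\|W(f_-+cf_+)\|$ over real $c$ gives
$$\kappa(W)=(1-\rho^2)^{-1/2},\qquad \rho=\sup\frac{|\langle Wf_-,Wf_+\rangle|}{\|Wf_-\|\,\|Wf_+\|},\tag{4}$$
where $f_-$ and $f_+$ are nonzero and supported on $t\le0$ and $t\ge0$, respectively. The number $\rho$ is the cosine of the angle in [Helson and Szegő, 1960], also known as the first canonical correlation of past and future [Jewell and Bloomfield, 1983]. A standard Gramian calculation evaluates it.

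**Lemma 3.** *Let $(A,B,C,D)$ be a minimal realisation of a weight $W$, with state $x$, and put $A_\times=A-BD^{-1}C$. Let*
$$A^\top X+XA+C^\top C=0,\qquad A_\times Y+YA_\times^\top+BD^{-1}(BD^{-1})^\top=0,$$
*and let $Z$ have the realisation $(A,\,B,\,2D^\top C+2B^\top X,\,D^\top D)$. Then*
$$\langle f,Zf\rangle_T=\|Wf\|_T^2+x(T)^\top Xx(T)=\|WP_Tf\|^2,\tag{5}$$
*and $\kappa(W)^2=1+\lambda_{\max}(XY)$.*

**Proof.** Integrating $f^\top Zf=|Cx+Df|^2+\frac d{dt}(x^\top Xx)$ gives the first equality in (5). The second holds because $x(T)^\top Xx(T)$ is the energy of the free response.

Next, $\dot x=A_\times x+BD^{-1}(Wf)$. The supremum of $x(T)^\top Xx(T)$ over $\|Wf\|_T\le1$ is thus $\lambda_{\max}(XY_T)$, where $Y_T$ is the controllability Gramian of this system on $[0,T]$. Finally, $Y_T$ increases to $Y$. ∎

### 3.2 Problem Formulation and Preliminaries

For $\gamma>0$, let $\mathcal D(\gamma)$ consist of the systems
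$$\Delta:\quad \dot x_\Delta=f(x_\Delta,v),\qquad d=h(x_\Delta),$$
with $f,h$ locally Lipschitz and vanishing at the origin, that satisfy
$$\dot V\le\gamma^2|v|^2-|d|^2-\epsilon V\tag{6}$$
for some $\epsilon>0$ and some positive definite, radially unbounded $C^1$ function $V(x_\Delta)$. Given weights $W_1,W_2$, of possibly different sizes, define the *weighted small-gain classes*
$$\mathcal C_1=\{W_2^{-1}\Delta W_1:\Delta\in\mathcal D(\gamma_1)\},\qquad \mathcal C_2=\{W_1^{-1}\Delta W_2:\Delta\in\mathcal D(\gamma_2)\}.\tag{7}$$
Each member is realised as a cascade, using minimal realisations of its linear factors.

The lower bound rests on two observations. First, once signs are averaged out, a quadruplet cannot tell whether the input came before the output or after it. For compactly supported $f$, put
$$\bar\Psi_i(f)=\tfrac12\sum_{s=\pm1}\langle sf,\Psi_i(sf)\rangle,\qquad \bar\Omega_i(f)=\tfrac12\sum_{s=\pm1}\langle sf,\Omega_i(sf)\rangle .$$

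**Lemma 4.** *The functionals $\bar\Psi_i,\bar\Omega_i$ are invariant under delays. If $f,g$ are supported in $[0,T]$, then*
$$\tfrac14\sum_{s,s'=\pm1}J_i^T(sf,s'g)=\bar\Psi_i(f)+\bar\Omega_i(g).\tag{8}$$
*Moreover, (3) implies that compactly supported $u,y$ satisfy*
$$\bar\Psi_1(u)+\tau\bar\Omega_2(u)\le-\delta\|u\|^2,\qquad \bar\Omega_1(y)+\tau\bar\Psi_2(y)\le-\delta\|y\|^2.\tag{9}$$

**Proof.** Invariance under delays follows from time invariance. The term $\langle sf,\Pi_i(s'g)\rangle_T$ cancels in the sum over $s$, and $\langle s'g,\Upsilon_i(sf)\rangle_T$ cancels in the sum over $s'$. This proves (8). Averaging (3) over signs, first with $y=0$ and then with $u=0$, gives (9). ∎

Second, a system of gain $\gamma$ can store the energy of its input and release it later in any prescribed shape. The use of delayed responses goes back to necessity proofs for the small-gain theorem, such as [Shamma, 1991]. Shaping a pulse by modulating the outflow from a reservoir is familiar from [Cirac et al., 1997]. We need a realisation that is exact, finite-dimensional, time-invariant and valid at every amplitude.

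**Lemma 5.** *Let $v_*$ be continuous and exponentially decaying. Let $d_*$ be smooth on $[0,T]$, with $\|d_*\|_T<\gamma\|v_*\|$. Then there are $L\ge T$, $\Delta\in\mathcal D(\gamma)$ and a state $x_\Delta^-$ such that, for every $\lambda>0$ and either input $\pm\lambda v_*$, the following hold on $[0,L+T]$:*

(i) *from rest, the output is $\lambda U_Ld_*$ and the state is $\lambda$ times a fixed trajectory;*

(ii) *from $x_\Delta^-$, the output is $-\lambda U_Ld_*$.*

**Proof.** Fix $\gamma_0<\gamma$ with $\|d_*\|_T<\gamma_0\|v_*\|$. Fix $M,\ell>0$ with $|v_*(t)|\le Me^{-2\ell t}$. The system has four scalar states:
$$\begin{aligned}\dot c_1&=-\ell c_1+|v|,&\qquad \dot c_2&=-\ell c_2+c_1,\\ \dot\zeta&=-\epsilon\zeta+H(\zeta,v)-\tfrac12|\Lambda|^2\zeta,&\dot\theta&=-\theta .\end{aligned}$$
Its output is $d=\max(1-|\theta|,-1)\,\Lambda\zeta$, where
$$H(\zeta,v)=\frac{\gamma_0^2|v|^2}{2\max(|\zeta|,\eta|v|)},\qquad \Lambda=\Gamma\!\left(\frac{c_2}{\max(|c_1|,\eta'|c_2|,\eta'|\zeta|)}\right).$$
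Both expressions are set to zero when their denominators vanish. The constants $\epsilon,\eta,\eta'>0$ and the bounded Lipschitz vector function $\Gamma$ are chosen below.

*Membership in $\mathcal D(\gamma)$.* The functions $H$, $\Lambda\zeta$ and $|\Lambda|^2\zeta$ are positively homogeneous of degree one and locally Lipschitz away from the origin. Hence they are Lipschitz. Also,
$$\tfrac d{dt}\zeta^2\le\gamma_0^2|v|^2-|d|^2-2\epsilon\zeta^2 .$$
The $c$-system is linear and stable with input $|v|$. A small multiple $V_c$ of a quadratic Lyapunov function for it satisfies $\dot V_c\le(\gamma^2-\gamma_0^2)|v|^2-\epsilon'V_c$ for some $\epsilon'>0$. Thus $V=\zeta^2+V_c+\theta^2$ satisfies (6).

*The clock.* Apply $v_*$ from rest. Wherever $c_1>0$,
$$\sigma(t):=\frac{c_2(t)}{c_1(t)}=t-\frac{\int_0^tre^{\ell r}|v_*(r)|\,dr}{\int_0^te^{\ell r}|v_*(r)|\,dr}.$$
It follows that $0\le c_2\le tc_1$, that $\sigma(t)\to\infty$, and that $\dot\sigma=1-\sigma|v_*|/c_1\to1$.

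Choose $L_0$ such that $c_1>0$ and $\dot\sigma\ge\frac12$ on $[L_0,\infty)$. Then choose $L\ge\max(T,L_0)$ such that $\sigma(L)\ge L_0$ and $\|d_*\|_T<\gamma_0\|v_*\|_L$. These choices give
$$0\le c_2\le\sigma(L)\,c_1\quad\text{on }[0,L].\tag{10}$$

*Charging.* On $[0,L]$, let $\zeta\ge0$ solve $\dot\zeta=-\epsilon\zeta+H(\zeta,v_*)$ from zero. Since $\zeta+\eta M\ge\max(\zeta,\eta|v_*|)$,
$$\tfrac d{dt}(\zeta+\eta M)^2\ge\gamma_0^2|v_*|^2-2\epsilon(\zeta+\eta M)^2 .$$
Therefore $\zeta(L)+\eta M\ge e^{-\epsilon L}\gamma_0\|v_*\|_L$. Take $\epsilon,\eta$ so small that $e^{-\epsilon T}\zeta(L)>\|d_*\|_T$.

*Release.* Continue $\zeta$ beyond $L$ by
$$\dot\zeta=-\epsilon\zeta+H(\zeta,v_*)-\frac{|d_*(t-L)|^2}{2\zeta}.$$
Because $H\ge0$, this solution obeys $\zeta^2\ge e^{-2\epsilon T}\zeta(L)^2-\|d_*\|_T^2>0$ up to time $L+T$. Since $H(\zeta,v_*)$ is also bounded, the solution exists on all of $[L,L+T]$.

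Define $\Gamma(\sigma(t))=d_*(t-L)/\zeta(t)$ on this interval. Extend $\Gamma$ by zero to the left and by a constant to the right. It is Lipschitz because $\dot\sigma\ge\frac12$ and $d_*(0)=0$. Choose $\eta'$ so small that the maximum in $\Lambda$ equals $c_1$ along this trajectory on $[L,L+T]$.

By (10), $\Lambda=0$ on $[0,L]$. On $[L,L+T]$ we have $\Lambda\zeta=U_Ld_*$. The constructed trajectory therefore solves the equations of $\Delta$ with $\theta=0$.

The equations for $(c_1,c_2,\zeta)$ are positively homogeneous and even in $v$, which proves (i). For (ii), start from $c_1=c_2=\zeta=0$ and $\theta=2e^{L+T}$. ∎

### 3.3 The Exact Threshold

**Theorem 1.** *Consider the classes (7), and put $\mu=\gamma_1\gamma_2\,\kappa(W_1)\kappa(W_2)$.*

(i) *If $\gamma_1\gamma_2<1$, then the general theorem certifies global asymptotic stability of every pair in $\mathcal C_1\times\mathcal C_2$, using one supply rate $r^2|W_1u|^2-|W_2y|^2$.*

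(ii) *If $\mu<1$, then $\mathcal C_1,\mathcal C_2$ pass the test globally, with stable rational quadruplets in which $\Pi_i=0$ and $\Upsilon_i=0$.*

(iii) *If $\mu>1$, then $\mathcal C_1,\mathcal C_2$ do not pass the test, even locally. Moreover, there is a single pair in $\mathcal C_1\times\mathcal C_2$ that does not pass globally with any quadruplets, and does not pass locally with any linear quadruplets.*

**Proof.** We begin with a construction common to (i) and (ii). Take a member of $\mathcal C_i$, and let $v,d$ be the input and output of its block $\Delta$. Let $J_i^T$ be a quadratic form, bounded uniformly in $T$. Suppose that, when the linear factors start from rest and $u_i,d$ are arbitrary,
$$J_i^T\ge k_1\|v\|_T^2-k_2\|d\|_T^2,\qquad k_1>k_2\gamma_i^2>0.\tag{11}$$

Choose $k\in(k_2,k_1/\gamma_i^2)$. Apply Lemma 2 to the two linear factors, with $w=(u_i,d)$ and
$$F_T=J_i^T-k\big(\gamma_i^2\|v\|_T^2-\|d\|_T^2\big).$$
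Its hypothesis holds because the input weight has a bounded causal inverse. Adding $k$ times the integral of (6) shows that the system is input strictly dissipative with storage $S+kV$.

This storage is $C^1$, positive definite and radially unbounded. If (11) holds for both systems, Assumption 1(b) therefore holds globally. Zero-state detectability holds as well: with zero input, $v$ decays exponentially, then $x_\Delta\to0$ by (6), and then the state of the output filter tends to zero.

(i) Take $r\in(\gamma_1,1/\gamma_2)$. The stated rate satisfies (11) for $\Sigma_1$ with $(k_1,k_2)=(r^2,1)$. Its negative satisfies (11) for $\Sigma_2$ with $(k_1,k_2)=(1,r^2)$.

(ii) Choose $r_1>\gamma_1\kappa(W_2)$ and $r_2>\gamma_2\kappa(W_1)$ with $r_1r_2<1$. Let $Z_i$ correspond to $W_i$ as in Lemma 3. Use the quadruplets $(r_1^2Z_1,0,0,-Z_2)$ and $(r_2^2Z_2,0,0,-Z_1)$. By (5),
$$\|W_if\|_T^2\le\langle f,Z_if\rangle_T\le\kappa(W_i)^2\|W_if\|_T^2 .$$
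Hence (11) holds with $(r_1^2,\kappa(W_2)^2)$ and $(r_2^2,\kappa(W_1)^2)$, respectively. For $\tau\in(r_1^2,r_2^{-2})$, the left side of (3) equals
$$(r_1^2-\tau)\|W_1P_Tu\|^2+(\tau r_2^2-1)\|W_2P_Ty\|^2 .$$
Both coefficients are negative, so (3) holds.

(iii) By Definition 4 and density, there are nonzero smooth signals $u_*,y_*$ with compact support in $(0,T)$ such that
$$\gamma_1\gamma_2\,\frac{\|W_1u_*\|}{\|W_1u_*\|_T}\cdot\frac{\|W_2y_*\|}{\|W_2y_*\|_T}>1 .$$
A common $T$ is obtained by delaying one of them. After rescaling $y_*$, we have
$$\|W_2y_*\|_T<\gamma_1\|W_1u_*\|,\qquad \|W_1u_*\|_T<\gamma_2\|W_2y_*\| .$$

Apply Lemma 5 with $(v_*,d_*)=(W_1u_*,W_2y_*)$, and again with the roles exchanged. This yields $\Sigma_1\in\mathcal C_1$, $\Sigma_2\in\mathcal C_2$ and delays $L_1,L_2$. By causality of $W_i^{-1}$, their responses from rest are
$$\begin{aligned}\Sigma_1&:\ \pm\lambda u_*\mapsto\lambda U_{L_1}y_*&&\text{on }[0,L_1+T],\\ \Sigma_2&:\ \pm\lambda y_*\mapsto\lambda U_{L_2}u_*&&\text{on }[0,L_2+T].\end{aligned}\tag{12}$$

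For any quadruplets satisfying (3), define
$$I_1(\lambda)=\bar\Psi_1(\lambda u_*)+\bar\Omega_1(\lambda y_*),\qquad I_2(\lambda)=\bar\Psi_2(\lambda y_*)+\bar\Omega_2(\lambda u_*).$$
By Lemma 4, $I_i(\lambda)$ is the average of $J_i^{L_i+T}$ over the four sign patterns of the input-output pair in (12). By (9),
$$I_1(\lambda)+\tau I_2(\lambda)\le-\delta\lambda^2\big(\|u_*\|^2+\|y_*\|^2\big).\tag{13}$$
We contradict (13) in each of the three cases.

Suppose the classes pass the test. They also contain $-\Sigma_1$ and $-\Sigma_2$, so all four sign patterns are trajectories from rest of members of the classes. Lemma 1(i) gives $I_1,I_2\ge0$ for small $\lambda$.

Suppose the pair $(\Sigma_1,\Sigma_2)$ passes globally. By Lemma 5(ii), the patterns with negated output are trajectories from an initial state that does not depend on $\lambda$. Lemma 1(ii) bounds $I_1$ and $I_2$ below uniformly in $\lambda$, which contradicts (13) as $\lambda\to\infty$.

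Suppose the pair passes locally with linear quadruplets. Then $J_i^T(-f,-g)=J_i^T(f,g)$, so the two patterns in (12) determine the average. Lemma 1(i) again gives $I_1,I_2\ge0$ for small $\lambda$. ∎

Part (i) is the classical weighted small-gain theorem, written in the setting of [KCL]. Parts (ii) and (iii) show that the *margin* of the test, by which we mean the supremum of the products $\gamma_1\gamma_2$ for which the classes pass, is
$$\frac1{\kappa(W_1)\kappa(W_2)}.$$
We make no claim about the boundary case $\mu=1$.

**Remark 1.** The proof of (iii) uses (1) and (3) only on inputs and outputs that are smooth on the interval concerned. Restricting the admissible signals in order to allow pure derivatives therefore does not raise the margin.

## 4 Specialisation of the Main Results

### 4.1 Lead and Lag Weights

**Corollary 1.** *The margin equals one if and only if both weights are constant. For $W_1=(s+a)/(s+b)$ with $a,b>0$, and $W_2=1$, it equals $2\sqrt{ab}/(a+b)$.*

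**Proof.** A nonconstant weight has $X>0$ and $Y>0$ in Lemma 3 by minimality, so $\kappa>1$. A constant weight has $\kappa=1$. For $a\neq b$, the realisation $(-b,1,a-b,1)$ gives $X=(b-a)^2/(2b)$ and $Y=1/(2a)$. Hence $\kappa^2=(a+b)^2/(4ab)$. ∎

The margin tends to zero as $b/a\to\infty$. Thus there are single-input single-output loops, of fixed state dimension and arbitrarily small weighted loop gain, whose global stability no quadruplets certify.

### 4.2 Weights with a Given Condition Number

Let $W_2=I$, $W_1=W$ and $\chi=\|W\|_\infty\|W^{-1}\|_\infty$. The unweighted small-gain theorem, which uses static rates, already gives stability for $\gamma_1\gamma_2<1/\chi$.

**Corollary 2.** *The margin is at least $2\chi/(\chi^2+1)$. For every $\chi>1$, this is the infimum of the margin over scalar weights with condition number $\chi$.*

**Proof.** Wielandt's inequality [Horn and Johnson, 2013, Sec. 7.4] states that, if $0<m_1I\le M\le m_2I$ and $f\perp g$, then
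$$|\langle Mf,g\rangle|\le\frac{m_2-m_1}{m_2+m_1}\langle Mf,f\rangle^{1/2}\langle Mg,g\rangle^{1/2}.$$
Apply it to the compression of $W^*W$ to the span of $f_-,f_+$ in (4). This gives $\rho\le(\chi^2-1)/(\chi^2+1)$, and hence the stated bound.

For sharpness, let $f_+$ be the real signal with Laplace transform $((s+\epsilon)^2+1)^{-1/2}$, and let $f_-(t)=f_+(-t)$. With $w=|W(j\omega)|^2$, the quotient in (4) is the absolute value of
$$\int_0^\infty w\operatorname{Re}\big(\hat f_+^{\,2}\big)\,d\omega\Big/\int_0^\infty w\,|\hat f_+|^2\,d\omega,\qquad \hat f_+^{\,2}=\frac1{1+\epsilon^2-\omega^2+2j\epsilon\omega}.$$
As $\epsilon\to0$, the integral of $|\hat f_+|^2$ over each of $(0,1)$ and $(1,\infty)$ is $\frac12\log(1/\epsilon)+O(1)$. The integrals of $\operatorname{Re}(\hat f_+^{\,2})$ have the same leading term, with signs $+$ and $-$, respectively.

If $w=\chi^2$ on $(0,1)$ and $w=1$ on $(1,\infty)$, the quotient therefore tends to $(\chi^2-1)/(\chi^2+1)$. This $w$ is the bounded almost-everywhere limit of $(\chi^2+\omega^{2n})/(1+\omega^{2n})$, whose minimum-phase spectral factors are weights with condition number $\chi$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

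For suitable weights, then, the best quadruplets improve on the unweighted small-gain bound by less than a factor of two. The general theorem improves on it by the factor $\chi$.

## 5 Relations with Integral Quadratic Constraint Theory

Identity (5) locates the loss: writing a weighted energy in the form (2) adds the terminal term $x(T)^\top Xx(T)$. One might hope to avoid it in the usual IQC configuration, where all dynamics belong to a known LTI plant. We show that the loss remains unbounded there for LTI quadruplets.

Call a quadruplet *LTI* if each scalar entry is a polynomial in $d/dt$ plus convolution with a real, locally finite measure on $[0,\infty)$. This includes delays and all rational transfer functions, stable or not. Call it *proper* if no derivatives occur.

Let $0<a<b$, $\chi=b/a$ and $W=(s+a)/(s+b)$. Let $\Sigma_1:d\mapsto v$ be the second-order plant
$$v_1=Wd_2,\qquad v_2=W^{-1}d_1 .$$
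For $0<\gamma<1$, let $\mathcal N(\gamma)$ be the set of static systems $d_i=\varphi_i(v_i)$, $i\in\{1,2\}$, where $\varphi_i(0)=0$ and $\varphi_i$ is $\gamma$-Lipschitz. The algebraic loop is a contraction, so the interconnection is well posed.

**Theorem 2.** *Let $0<\gamma<1$.*

(i) *The general theorem, with a first-order supply rate of Zames–Falb type, certifies global asymptotic stability for every $\Sigma_2\in\mathcal N(\gamma)$.*

(ii) *If $\gamma^2<2\sqrt\chi/(\chi+1)$, then $\{\Sigma_1\},\mathcal N(\gamma)$ pass the test globally with stable rational quadruplets.*

(iii) *If $\gamma\ge4\chi^{3/4}/(\chi-1)$, then they do not pass with any LTI quadruplets, even locally. Moreover, for one fixed $\Sigma_2\in\mathcal N(\gamma)$, the pair $(\Sigma_1,\Sigma_2)$ does not pass with any proper LTI quadruplets, even locally.*

For large $\chi$, the two thresholds are asymptotic to $\sqrt2\,\chi^{-1/4}$ and $4\chi^{-1/4}$. The largest slope certified by LTI quadruplets thus has exact order $\chi^{-1/4}$.

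**Proof.** (i) Parseval's identity gives
$$\|Wf\|^2=\frac{a^2}{b^2}\|f\|^2+\frac{b^2-a^2}{4b}\iint_{\mathbb R^2}e^{-b|t-t'|}\big(f(t)-f(t')\big)^2\,dt\,dt' .$$
Hence $\|W\varphi_2(f)\|\le\gamma\|Wf\|$, an inequality of the kind used in [Zames and Falb, 1968]. Taking $f=W^{-1}P_TWv_2$ and $f=P_Tv_2$ yields
$$\|Wd_2\|_T\le\gamma\|Wv_2\|_T,\qquad \|WP_Td_2\|\le\gamma\|WP_Tv_2\|.\tag{14}$$
Thus $\Sigma_2$ is dissipative, with zero storage, for
$$J_2^T=\gamma^2\|v_1\|_T^2-\|d_1\|_T^2+\gamma^2\|Wv_2\|_T^2-\|Wd_2\|_T^2 .$$
On the plant from rest, $-J_2^T=(1-\gamma^2)(\|d_1\|_T^2+\|Wd_2\|_T^2)$. Apply Lemma 2 to $-J_2^T-\epsilon\|v\|_T^2$ with $\epsilon$ small. The plant is then very strictly dissipative with positive definite quadratic storage. It is zero-state detectable because it is stable.

(ii) By Corollary 1, the hypothesis reads $\gamma^2\kappa(W)<1$. Choose $r\in(\gamma^2\kappa(W)^2,\gamma^{-2})$ and put
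$$J_2^T=r\big(\gamma^2\|v_1\|_T^2-\|d_1\|_T^2\big)+\gamma^2\|WP_Tv_2\|^2-\|WP_Td_2\|^2 .$$
This has the form (2) by (5), and it is nonnegative on $\mathcal N(\gamma)$ by (14). On the plant from rest,
$$J_2^T\le(r\gamma^2-1)\|WP_Td_2\|^2+(\gamma^2\kappa(W)^2-r)\|d_1\|_T^2 .$$
Take $\tau=1$ and $J_1^T=-J_2^T-\delta(\|d\|_T^2+\|v\|_T^2)$ with $\delta$ small, and apply Lemma 2.

(iii) Suppose the test is passed, and write $Q_T=\tau J_2^T$. By Lemma 1(i), homogeneity and (3):

- $Q_T\ge0$ on smooth trajectories of the two nonlinearities $(\gamma|\cdot|,0)$ and $(0,\gamma|\cdot|)$;
- $Q_T\le-\delta\|d\|_T^2$ on smooth trajectories of the plant from rest.

We derive a contradiction from these two facts alone.

Let $\{i,k\}=\{1,2\}$. Write $q_i^T(f)$ for $Q_T$ when only $v_i=f$ is nonzero. Write $R^T(g,h)$ for $Q_T$ when only $v_k=g$ and $d_i=h$ are nonzero. If $f$, $|f|$ and $g$ are smooth, then averaging the first fact over $v_i=\pm f$ gives
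$$q_i^T(f)+R^T(g,\gamma|f|)\ge0.\tag{15}$$
In particular, taking $f=0$ gives $q_k^T(g)\ge0$ for all smooth $g$ and all $T$.

*Step 1: the diagonal entries.* Suppose the entry defining $q_k^T$ has leading term $c(d/dt)^n$ with $n\ge1$ and $c\ne0$. Apply nonnegativity to $g(\lambda t)$ on $[0,1/\lambda]$ and let $\lambda\to\infty$. This gives $c\int_0^1gg^{(n)}\,dt\ge0$ for every smooth $g$.

This is impossible for $n\ge2$. Indeed, take $\phi\in C_c^\infty(\mathbb R)$ with $\phi^{(n-1)}(0)=1$. Adding $K\epsilon^{n-1}\phi((t-1)/\epsilon)$ to $g$ changes the integral by $Kg(1)+o(1)$ as $\epsilon\to0$, and $K$ is arbitrary. For $n=1$, the inequality gives $c>0$. Consequently,
$$q_k^T(g)=q_k(P_Tg)+l_kg(T)^2,\qquad l_k\ge0,$$
where $q_k$ is the quadratic form of the convolution part.

The form $q_k$ is translation invariant and nonnegative on $C_c^\infty$. It is $\mathbf L_2$-continuous on each bounded interval. By the Bochner–Schwartz theorem, a positive definite distribution is the Fourier transform of a nonnegative tempered measure [Gel'fand and Vilenkin, 1964, Ch. II]. Hence
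$$q_k(g)=\int|\hat g|^2\,d\nu_k,\qquad \nu_k\ge0 .$$
Mollification, Fatou's lemma and dominated convergence extend this formula to all compactly supported $g\in\mathbf L_2$. Define
$$E_k(\sigma)=\int\frac{d\nu_k(\omega)}{\sigma^2+\omega^2},\qquad\sigma>0.$$

*Step 2: elimination of the cross terms.* Fix $f$ as in (15), with compact support in $(0,T)$, and put $h=\gamma|f|$. Move all derivatives in the cross terms onto $h$. For smooth $g$ and $t\ge T$, this gives
$$R^t(g,h)=R(P_tg)+l_kg(t)^2,\qquad R(g):=q_k(g)+\langle g,w\rangle+c_0,$$
where the continuous function $w$ and the constant $c_0$ are independent of $g$ and $t$. By (15) and density,
$$R(g)\ge-q_i(f)\quad\text{for all compactly supported }g\in\mathbf L_2 .$$

Now let $g$ be the plant response $v_k$ to $d_i=h$, $d_k=0$. Take $T'>T$. By the second fact, both $R(P_Tg)$ and $R(P_{T'}g)$ are at most $-\delta\|h\|^2$. Evaluate $R$ at the midpoint of $P_Tg$ and $P_{T'}g$. The parallelogram law gives
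$$q_i(f)\ge\delta\gamma^2\|f\|^2+\tfrac14q_k(P_{T'}g-P_Tg).$$

After time $T$, the signal $g$ is a free response. With $p_1=b$ and $p_2=a$, it equals
$$g(t)=\pm\gamma(b-a)M_k(f)\,e^{-p_k(t-T)},\qquad M_k(f)=\int_0^Te^{-p_k(T-t')}|f(t')|\,dt' .$$
Letting $T'\to\infty$ and using Fatou's lemma, we obtain
$$q_i(f)\ge\delta\gamma^2\|f\|^2+\tfrac14\gamma^2(b-a)^2M_k(f)^2E_k(p_k).\tag{16}$$
In particular, $E_1$ and $E_2$ are finite. Signed sums of nonnegative smooth bumps with disjoint supports are dense in $\mathbf L_2[0,T]$, so (16) holds on that whole space.

*Step 3: closing the loop.* Take $i=2$ and $f=e^{b(t-T)}$ on $[0,T]$. Then $|\hat f|^2\le(1+e^{-bT})^2/(b^2+\omega^2)$. Both $M_1(f)$ and $\|f\|^2$ tend to $1/(2b)$ as $T\to\infty$. Hence
$$E_2(b)>\frac{\gamma^2(b-a)^2}{16b^2}E_1(b).\tag{17}$$

Next take $i=1$ and $f=\varsigma(t)e^{a(t-T)}$ on $[0,T]$. Here $\varsigma$ is a stationary $\pm1$-valued process that changes sign at Poisson rate $(b-a)/2$, so its covariance is $e^{-(b-a)|t|}$. The quantity $M_2(f)$ is deterministic and tends to $1/(2a)$.

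Multiplication by $\varsigma$ convolves the energy spectrum, in expectation, with the Cauchy density of scale $b-a$. Cauchy scales add under convolution, so
$$\mathbb E|\hat f(\omega)|^2\le(1+e^{-aT})^2\,\frac{b/a}{b^2+\omega^2}.$$
Taking expectations in (16) and letting $T\to\infty$ gives
$$E_1(b)\ge\frac{\gamma^2(b-a)^2}{16ab}E_2(a).\tag{18}$$

Since $E_2(a)\ge E_2(b)>0$, inequalities (17) and (18) force $\gamma^4(b-a)^4<256ab^3$. This is $\gamma<4\chi^{3/4}/(\chi-1)$, a contradiction.

*Step 4: a fixed nonlinearity.* Let $\mathcal E$ be the union of the intervals $[1/(n+1)!,\,1/n!]$ over even $n\ge2$. Put
$$\varphi_1(r)=\gamma\operatorname{meas}(\mathcal E\cap[0,|r|]),\qquad \varphi_2(r)=\gamma|r|-\varphi_1(r).$$
Both functions are $\gamma$-Lipschitz. Let $\lambda_n=1/(n!\sqrt n)$. The pairs $(\varphi_1,\varphi_2)(\lambda_nr)/\lambda_n$ converge locally uniformly to $(\gamma|r|,0)$ along even $n$, and to $(0,\gamma|r|)$ along odd $n$.

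For proper quadruplets, $Q_T$ is continuous under uniform convergence. Lemma 1(i), applied at the amplitudes $\lambda_n$, therefore gives the first fact above from this one nonlinearity. The second fact is unchanged, so Steps 1–3 apply. ∎

## 6 A Numerical Example

We finish with linear systems whose loop gain is the same at every frequency. For a weight $W$ and $0<\gamma<1$, let
$$\mathcal L_1=\{kW:|k|\le\gamma\},\qquad\mathcal L_2=\{kW^{-1}:|k|\le\gamma\},$$
where $k$ is a real constant. Every loop has a constant loop gain of modulus at most $\gamma^2$. By Lemma 2, the general theorem certifies all of them with the rate $|Wu|^2-|y|^2$.

**Proposition 1.** *Suppose $\mathcal L_1,\mathcal L_2$ pass the test globally, with possibly nonlinear quadruplets for which (1) and (3) hold on all piecewise continuous signals. Let $A,A_\times$ be as in Lemma 3. Then $\gamma^2e^{A_\times t_2}e^{At_1}$ has spectral radius less than one for all $t_1,t_2\ge0$.*

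**Proof.** Let $u_0$ be piecewise continuous, supported in $[0,T_0]$, and steer the state of $W$ from rest to an arbitrary $x_0$ at time $T_0$. Define
$$T_{n+1}=T_n+t_1+t_2,\qquad y_n=\gamma P_{T_n+t_1}Wu_n,\qquad u_{n+1}=\gamma P_{T_{n+1}}W^{-1}y_n .$$
Let $x_n$ be the state of $W$ at time $T_n$ under the input $u_n$. We have $u_{n+1}=\gamma^2u_n$ up to time $T_n+t_1$. From then until $T_{n+1}$, we have $Wu_{n+1}=0$. Therefore
$$x_{n+1}=\gamma^2e^{A_\times t_2}e^{At_1}x_n .$$

Apply Lemma 1(ii), causality and (8) to the members with $k=\pm\gamma$ and $k=0$. This gives
$$\bar\Psi_1(u_n)+\bar\Omega_1(y_n)\ge0,\qquad \bar\Psi_2(y_n)+\bar\Omega_2(u_{n+1})\ge0,\qquad\bar\Psi_1(u_n)\ge0 .$$
Combining these with (9),
$$\bar\Psi_1(u_n)\ge-\bar\Omega_1(y_n)\ge\tau\bar\Psi_2(y_n)\ge-\tau\bar\Omega_2(u_{n+1})\ge\bar\Psi_1(u_{n+1})+\delta\|u_{n+1}\|^2 .$$
Hence $\sum_n\|u_n\|^2<\infty$. Since $A$ is Hurwitz, $|x_n|$ is at most a constant times $\|u_n\|$. Thus $x_n\to0$ for every $x_0$. ∎

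Take $W=(s+1)^2/(s+\chi)^2$ with $\chi\ge6$, in controllable canonical form. With $t_1=1/\chi$ and $t_2=1$,
$$e^{A_\times t_2}e^{At_1}=e^{-2}\begin{bmatrix}2&1\\-1&0\end{bmatrix}\begin{bmatrix}2&1/\chi\\-\chi&0\end{bmatrix}.$$
The product of the two displayed matrices has determinant $1$ and trace $4-\chi-1/\chi$. Its spectral radius is therefore at least $\chi-5$, and Proposition 1 requires
$$\gamma^2<\frac{e^2}{\chi-5}.$$
For $\chi=1000$, no common quadruplets of the kind in Proposition 1 certify these classes once $\gamma^2\ge0.0075$. Every loop in them is nevertheless stable whenever $\gamma^2<1$.

## 7 Conclusion

On weighted small-gain classes with rational, stable and stably invertible weights, the margin of the $(\Psi,\Pi,\Upsilon,\Omega)$ coupling test is exactly $1/(\kappa(W_1)\kappa(W_2))$. Stable rational quadruplets reach every smaller value. Neither nonlinear, unstable or improper blocks nor auxiliary systems raise it. With LTI quadruplets, the test also loses an unbounded factor against the Zames–Falb criterion. In each example, the general theorem of [KCL] covers the full stated range of gains by filtering both factors of the supply rate.

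Two questions remain open. One is the exact margin when the blocks $\Delta$ are LTI. The other is whether the loss in Theorem 2 stays unbounded with a single scalar nonlinearity.
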